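# Multivariate Density Estimation with a Flat-Top Kernel Chosen Ray by Ray

Claude

*Autonomous unpublished manuscript*

A flat-top kernel is constructed from the data, separately along each ray of frequency space and with no tuning parameter. It is compared with the best kernel whose Fourier transform takes values in $[0,1]$ and is nonincreasing along rays, with arbitrary dependence on direction. For every square-integrable density on $R^d$ and every sample size $N\ge N_0(d)$, the ratio of the mean integrated squared errors is bounded by a constant depending only on $d$. The ratio is asymptotically at most one unless the star-shaped hull of the spectrum has finite volume, in which case the error is $O(1/N)$. The same comparison holds for each square-integrable derivative and marginal. The estimator is affine equivariant. It is also asymptotically minimax, with the exact constant, over every Fourier ellipsoid whose weight is even, log-Lipschitz, nondecreasing along rays, and of at least power growth.

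*AMS subject classifications:* primary 62G07; secondary 62H12, 62C20.

*Key words and phrases:* affine equivariance; empirical characteristic function; flat-top kernel; oracle inequality; sharp adaptation; Watson–Leadbetter bound.

## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be independent observations from a square-integrable density $f$ on $R^d$. Write $\phi(s)=Ee^{is\cdot X_1}$ and $\phi_N(s)=N^{-1}\sum_je^{is\cdot X_j}$. A kernel estimator has the form

$$\hat f_\lambda(x)=\frac1{(2\pi)^d}\int\lambda(s)\phi_N(s)e^{-is\cdot x}\,ds,\tag{1}$$

where the *taper* $\lambda$ is the Fourier transform of the kernel and the integral is understood in $L^2$. With $\mu(ds)=(2\pi)^{-d}ds$, its mean integrated squared error (MISE) is

$$R(\lambda)=\int|1-\lambda|^2|\phi|^2\,d\mu+\frac1N\int|\lambda|^2(1-|\phi|^2)\,d\mu.\tag{2}$$

Watson and Leadbetter (1963) minimized (2) pointwise. The minimizer and the minimum are

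$$\lambda^{WL}=\frac{N|\phi|^2}{1+(N-1)|\phi|^2},\qquad W_N=\int\frac{|\phi|^2(1-|\phi|^2)}{1+(N-1)|\phi|^2}\,d\mu.\tag{3}$$

The taper $\lambda^{WL}$ depends on the unknown density. Politis and Romano (1999) showed that tapers equal to one near the origin exploit any degree of smoothness of $f$, up to $\sqrt N$-consistency when $\phi$ has compact support. Their estimators require four choices: a norm, a linear transformation of the data, the shape of the descent from one to zero, and a bandwidth. They proposed inspecting slices of $|\phi_N|$ to judge its decay in different directions, and left the optimal choices open.

Parts of this problem have been solved. For a fixed kernel, Stone (1984) proved that cross-validation selects coordinatewise bandwidths optimally when the density and its univariate marginals are bounded. Goldenshluger and Lepski (2011) and Varet *et al.* (2023) gave oracle inequalities for bandwidth selection, the latter for finite families of bandwidth matrices. Politis (2003) turned the inspection of $|\phi_N|$ into a bandwidth rule, and Bernacchia and Pigolotti (2011) proposed an empirical version of (3).

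For $d=1$ the taper itself can be selected. Block shrinkage, due to Efromovich and Pinsker (1984), imitates the best monotone taper (Cavalier and Tsybakov (2001)). Sharp oracle inequalities for univariate densities were obtained by Dalelane (2005), Rigollet (2006) and Efromovich (2008). In several dimensions, Efromovich (2000) treated sharp adaptation in known coordinates. The closest work on unknown directions is that of Ammous, Dedecker and Duval (2024), who threshold $\phi_N$ and adapt at the cost of a logarithmic factor.

The present paper makes all four choices at once, for the MISE criterion. The benchmark is the best taper with values in $[0,1]$ that is nonincreasing along every ray from the origin. No regularity is imposed across rays, so its level sets may be arbitrary star-shaped sets. For $d\ge2$ this benchmark can be smaller, by a power of $N$, than the risk of any fixed integrable kernel with its best bandwidth matrix. It equals $W_N$ for many standard distributions.

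One explicit estimator attains this benchmark within a constant factor, for all $f\in L^2$ and $N\ge N_0(d)$. The factor is at most $1+o(1)$ whenever $N$ times the benchmark diverges. Exact minimax adaptation to a large family of smoothness classes of unknown geometry follows.

The method is to shrink on one-dimensional blocks laid along rays. Since the loss is an integral over rays, no uniformity over directions and no entropy bound is needed. The difficulty lies in integrating the errors over all rays, out to infinite frequency, with no assumption beyond $f\in L^2$. The probability of an error at a frequency $s$ will be bounded by a high power of the mean of $|\phi|$ between $0$ and $2s$. Hardy's inequality then gives a remainder proportional to $\|f\|_2^2/N$.

Section 2 defines the estimator and states the results. Section 3 discusses its use and limitations, and Section 4 gives the proofs.

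## 2. A DATA-DRIVEN FLAT-TOP KERNEL AND ITS PERFORMANCE

For $s\in R^d$ put

$$\kappa_N(s)=\int_0^2|\phi_N(us)|\,du,\qquad J(s)=\max\Big\{1,\Big\lfloor\big(\kappa_N(s)+4N^{-1/2}\big)^{-1/4}\Big\rfloor\Big\}.\tag{4}$$

Divide $[1,2)$ into $J=J(s)$ equal intervals, called blocks. For $t$ in the block $I$, let $Q=NJ\int_I|\phi_N(us)|^2du$ and

$$\ell(s,t)=\begin{cases}0&\text{if } Q\le1+1/J,\\ 1-1/Q&\text{if } 1+1/J<Q\le1+J,\\ 1&\text{if } Q>1+J.\end{cases}\tag{5}$$

Thus $\ell(s,t)$ is a weight for the frequency $ts$. Averaging over the positions of the blocks gives

$$\hat\lambda(s)=\frac1{\log2}\int_1^2\ell(s/t,t)\,\frac{dt}t.\tag{6}$$

The proposed estimator $\hat f$ is (1) with $\lambda=\hat\lambda$. The taper $\hat\lambda$ is even and takes values in $[0,1]$. For $N\ge3$ it equals one near the origin. Rule (5) is the Efromovich–Pinsker rule with large weights rounded up to one, and the averaging in (6) follows Coifman and Donoho (1995).

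Several losses can be treated together.

*Condition $H_\beta$.* The measure $\mu$ is a nonzero $\sigma$-finite Borel measure on $R^d$ with $\mu(tB)=t^\beta\mu(B)$ for all Borel sets $B$ and all $t>0$, where $\beta>0$. Moreover, $\|\phi\|_\mu^2=\int|\phi|^2d\mu<\infty$.

Under this condition let $R(\lambda)=E\|\lambda\phi_N-\phi\|_\mu^2$. Formulas (2) and (3) remain valid for nonrandom $\lambda$. The main cases are:

* the MISE of $f$, where $\mu(ds)=(2\pi)^{-d}ds$ and $\beta=d$;
* the MISE of a derivative $\partial^\nu f$, where $\mu(ds)=(2\pi)^{-d}|s^\nu|^2ds$ and $\beta=d+2|\nu|$;
* the MISE of the density of $MX_1$, for a $k\times d$ matrix $M$ of rank $k$, where $\mu$ is the image of $(2\pi)^{-k}du$ under $u\mapsto M^Tu$ and $\beta=k$.

In each case Condition $H_\beta$ says only that the function being estimated is square integrable.

For a Borel function $\lambda$ and $0<\epsilon\le1$, define the radial envelope

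$$\lambda_\epsilon(s)=\operatorname*{ess\,sup}_{(1+\epsilon)^{-1}\le u\le1+\epsilon}\min\{1,|\lambda(us)|\}.$$

**THEOREM 1.** *Assume Condition $H_\beta$, and let $m=\lfloor\beta\rfloor+2$. There are constants $C$ and $N_0$, depending only on $\beta$, such that for all $N\ge N_0$, all $0<\epsilon\le1$, and every nonrandom Borel taper $\lambda$,*

$$R(\hat\lambda)\le(1+C\epsilon)\Big\{\|(1-\lambda)\phi\|_\mu^2+\frac1N\|\lambda_\epsilon\|_\mu^2\Big\}+\frac{C\|\phi\|_\mu^2}{\epsilon^{4m}N}.\tag{7}$$

Call a Borel taper *ordered* if $0\le\lambda\le1$ and $t\mapsto\lambda(ts)$ is nonincreasing on $(0,\infty)$ for each $s$. For such a taper a larger bandwidth means more smoothing at every frequency (cf. Kneip (1994)). Put

$$R_N^*=\inf_{\lambda\text{ ordered}}R(\lambda),\qquad D_N=\frac{NR_N^*}{\|\phi\|_\mu^2},\qquad\mathcal S=\{s:\phi(ts)\ne0\text{ for some }t\ge1\}.$$

The set $\mathcal S$ is the star-shaped hull of the spectrum $\{\phi\neq0\}$.

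**THEOREM 2.** *Assume Condition $H_\beta$, and let $N\ge N_0$. With positive constants $c$ and $C$ depending only on $\beta$, we have $D_N\ge c$ and*

$$R(\hat\lambda)\le\big(1+CD_N^{-1/(4m+1)}\big)R_N^*.\tag{8}$$

*If $\mu(\mathcal S)=\infty$, then $D_N\to\infty$, so that $\limsup R(\hat\lambda)/R_N^*\le1$. If $\mu(\mathcal S)<\infty$, then $R(\hat\lambda)\le C\mu(\mathcal S)/N$.*

*Remark 1.* The rectangular, linear and product tapers of Politis and Romano (1999) are ordered, for all values of their parameters and after any linear transformation. So are the Gaussian taper and the indicator of any Borel set that is star-shaped about the origin.

*Remark 2.* If $|\phi|$ is nonincreasing along rays, then $\lambda^{WL}$ is ordered and $R_N^*=W_N$. If in addition $\phi$ has no zeros and $f\in L^2$, then

$$MISE(\hat f)\le(1+o(1))\,W_N.$$

Thus $\hat f$ does as well as the best of *all* kernels chosen with knowledge of $f$. Both properties of $\phi$ hold for mixtures of normal laws with a common mean, including the multivariate $t$ laws. They also hold for all self-decomposable laws, which are infinitely divisible and satisfy $\phi(s)=\phi(ts)\phi_t(s)$ for $0<t<1$, with $\phi_t$ a characteristic function (Sato (1999)). They are preserved by independent sums and linear maps.

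In the rest of this section the loss is the MISE of $f$, so $\mu(ds)=(2\pi)^{-d}ds$. The next result covers kernels whose tapers oscillate, such as the Epanechnikov kernel.

*Condition $K$.* The function $\omega$ is continuous and square integrable, tends to zero at infinity, and has $\omega(0)=1$.

This holds for the Fourier transform of every kernel in $L^1\cap L^2$ with integral one. Let $R_N^\omega=\inf_HR(\omega(H\,\cdot))$, the infimum being over all invertible $d\times d$ matrices.

**THEOREM 3.** *Assume Condition $K$. For all $f\in L^2$ and $N\ge N_0$, we have $MISE(\hat f)\le C_\omega R_N^\omega$, where $C_\omega$ depends only on $\omega$ and $d$. If $\phi$ does not have compact support, then $\limsup MISE(\hat f)/R_N^\omega\le1$.*

We now compare $\hat f$ with arbitrary estimators, linear or not.

*Condition $A$.* The function $A:R^d\to(0,\infty)$ is even and nondecreasing along rays, $\log A$ is Lipschitz, and $A(s)\ge c\|s\|^a$ for some $a,c>0$.

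**THEOREM 4.** *Assume Condition $A$, let $L>0$, and let $\mathcal F$ be the set of densities with $\int A^2|\phi|^2d\mu\le L$. Define $\gamma=\gamma_N>0$ and $\Pi_N$ by*

$$\frac1{N\gamma}\int A(1-\gamma A)_+\,d\mu=L,\qquad\Pi_N=\frac1N\int(1-\gamma A)_+\,d\mu.$$

*Then, as $N\to\infty$,*

$$\sup_{f\in\mathcal F}MISE(\hat f)\ \sim\ \inf_{\tilde f}\sup_{f\in\mathcal F}MISE(\tilde f)\ \sim\ \Pi_N,$$

*where the infimum is over all estimators.*

*Remark 3.* Let $a_1,\dots,a_n$ span $R^d$, and let $r_j>0$. Condition $A$ holds for the anisotropic weight $\sum_j(1+|a_j\cdot s|)^{r_j}$ and the mixed-smoothness weight $\prod_j(1+|a_j\cdot s|)^{r_j}$. It holds for the analytic weight $e^{h(s)}$, with $h$ any norm, and for the minimum of finitely many such weights. The estimator uses no knowledge of the type of class, the number of directions, the directions, the exponents, or $L$. The form of $\Pi_N$ is due to Pinsker (1980); see Golubev (1992) and Efromovich (2008) for univariate densities.

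**THEOREM 5.** *Let $N\ge N_0$.*

*(a) If $\phi$ is continuously differentiable and $B=\int|s\cdot\nabla\phi(s)|\,\mu(ds)<\infty$, then $MISE(\hat f)\le C_dBN^{-1/2}$. The hypothesis holds whenever $f$ has compact support and $\int\|s\|\,|\phi(s)|\,ds<\infty$.*

*(b) Suppose that $X_1$ is an invertible linear image of a vector with independent coordinates, whose characteristic functions satisfy $|\phi_j(u)|\asymp(1+|u|)^{-r}$ for some $r>1/2$. Then*

$$MISE(\hat f)=O\big(N^{-(2r-1)/(2r)}(\log N)^{d-1}\big).$$

*On the other hand, for each $\omega$ satisfying Condition $K$ there is $c>0$ such that $R_N^\omega\ge cN^{-(2r-1)/(2r-1+d)}$ for large $N$.*

*Remark 4.* Politis and Romano observed that dimension hardly affects the rate for ultra-smooth densities. Theorem 5 gives exponents free of $d$ under finite smoothness. The last condition in (a) is their Condition $C_1$ with $r=1$, which is also the condition of Barron (1993). For Laplace coordinates, (b) gives $N^{-3/4}$ up to logarithms, against $N^{-3/(3+d)}$ for a fixed kernel with its best bandwidth matrix.

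Finally, a hidden-frequency argument of a standard kind shows that the envelope in (7) cannot be dropped, whatever estimator is used.

**THEOREM 6.** *For every $N$ and every estimator $\tilde f$, there is a density whose characteristic function has compact support and for which*

$$MISE(\tilde f)\ge\frac{N}{48\cdot3^d}\,W_N.$$

## 3. DISCUSSION AND PRACTICAL COMMENTS

### 3.1. *Computational Aspects*

Along the ray through $s$, the taper depends only on the projected sample $s\cdot X_1,\dots,s\cdot X_N$. No optimization over kernels, matrices or sets is involved. If a block has midpoint $t$, and $y_{ij}=s\cdot(X_i-X_j)$, then

$$Q=\frac1N\sum_{i,j}\cos(ty_{ij})\,\frac{\sin(y_{ij}/(2J))}{y_{ij}/(2J)},$$

with the ratio read as one when $y_{ij}=0$. The estimate $\hat f$ may be negative in places. Taking its positive part cannot increase its integrated squared error.

### 3.2. *Transformations, Marginals and Derivatives*

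The value $\hat\lambda(s)$ depends only on $N$ and the function $u\mapsto|\phi_N(us)|$. Hence, for any $k\times d$ matrix $M$, the taper computed from the data $MX_i+b$ is $u\mapsto\hat\lambda(M^Tu)$.

For invertible $M$ this is affine equivariance, so a preliminary linear transformation is unnecessary. For $k<d$ it says that a marginal of the estimate, defined by restricting its Fourier transform to a subspace, equals the estimate computed from the projected data. Theorem 2 applies to that marginal with constants depending on $k$ and not on $d$. It also applies to the derivatives of the same estimate. With a fixed kernel, these targets generally call for different bandwidths.

### 3.3. *The Shape of the Taper and the Bandwidth*

Politis and Romano conjectured that an optimal taper would have unbounded support and negative sidelobes. For integrated loss, (3) shows that the optimum is nonnegative; see also Cline (1988). Theorem 5(b) shows that the dependence of the cutoff on direction can change the rate itself.

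In (4), the quantity $\kappa_N(s)$ measures how strongly the errors of $\phi_N$ are correlated along the ray. The blocks become short, and the threshold in (5) approaches the noise level, only where this correlation is weak.

### 3.4. *Limitations*

The results concern independent observations and integrated quadratic losses. They do not address the pointwise error studied by Politis and Romano, for which adaptation carries an unavoidable cost (Brown and Low (1996)). When $\mu(\mathcal S)<\infty$, Theorem 2 gives a bounded ratio but does not show that its limit is one.

The exponent in (8) and the constants have not been optimized. The value of $N_0$ produced by the proof exceeds $10^9$, and no claim is made about performance at moderate sample sizes.

## 4. TECHNICAL PROOFS

Put $\kappa(s)=\int_0^2|\phi(us)|\,du$, which is positive. For fixed $s$ and an interval $I\subset[0,2]$, consider the complex Hilbert space $L^2(I,dt/|I|)$ and its element

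$$z_I(t)=\sqrt N\,\{\phi_N(ts)-\phi(ts)\}.$$

We use the following consequence of Freedman (1975, Theorem 1.6). Suppose that a real martingale $U_k$ starts at zero, has increments bounded in absolute value by $b$, and has conditional variances summing to at most $V$. Then

$$P(\max_k|U_k|\ge x)\le2\,\{eV/(bx)\}^{x/b},\qquad x>0.\tag{9}$$

**LEMMA 1.** *We have $E\|z_I\|^4\le48$. Further, let $v=\kappa(s)/|I|$, let $g$ be a nonrandom unit vector, and let $0<\delta\le1$, $q\ge1$ and $N\ge(12q/\delta)^2$. Then*

$$P\Big(\big|\|z_I\|^2-1\big|>\delta\ \text{ or }\ |\mathrm{Re}\langle z_I,g\rangle|>\delta\Big)\le4\,(200qv/\delta^2)^q.$$

*Proof.* Let $e_j(t)=e^{its\cdot X_j}$, $\theta(t)=\phi(ts)$, $\zeta_j=e_j-\theta$ and $S_k=\sum_{j\le k}\zeta_j$. Then $\|\zeta_j\|\le2$, $E\|\zeta_j\|^2\le1$, and $\|\theta\|^2\le\min(1,v)$. For nonrandom $h$,

$$E|\langle\zeta_j,h\rangle|^2\le E|\langle e_j,h\rangle|^2\le\frac1{|I|^2}\int_I\!\int_I|\phi((t-t')s)|\,|h(t)|\,|h(t')|\,dt\,dt'\le2v\|h\|^2,\tag{10}$$

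where the last step uses $2|h(t)||h(t')|\le|h(t)|^2+|h(t')|^2$. Also

$$\frac{\|S_k\|^2}N=\frac1N\sum_{j\le k}\|\zeta_j\|^2+U_k,\qquad U_k=\frac2N\sum_{j\le k}\mathrm{Re}\langle\zeta_j,S_{j-1}\rangle.\tag{11}$$

The martingale $U_k$ satisfies $EU_N^2\le16N^{-2}\sum_j(j-1)\le8$. Hence $E\|z_I\|^4\le2(16+8)=48$.

For the second assertion we may assume $v\le\delta^2/36$, since otherwise the bound exceeds one. Then $|\|\zeta_j\|^2-1|\le3\|\theta\|\le\delta/2$. By (11), the event $|\|z_I\|^2-1|>\delta$ implies $|U_N|>\delta/2$.

Stop $U_k$ when its absolute value first exceeds $\delta/2$. For each $j$ up to and including that time, (11) gives $\|S_{j-1}\|^2\le2N$. The increments of the stopped martingale are therefore bounded by $4\sqrt{2/N}\le\delta/(2q)$. By (10), its conditional variances sum to at most $16v$.

The partial sums of $N^{-1/2}\mathrm{Re}\langle\zeta_j,g\rangle$ satisfy the same two bounds. Apply (9) to both martingales with $x=\delta/2$ and $b=\delta/(2q)$, and note that $64e<200$. ∎

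**LEMMA 2.** *Let $y=\vartheta+z$ in a complex Hilbert space, and put $\alpha=\|\vartheta\|^2$. Let $\ell$ be given by (5), with $Q=\|y\|^2$ and an integer $J\ge1$. Then $\|\ell y-\vartheta\|^2\le2\|z\|^2+4$. If moreover*

$$\big|\|z\|^2-1\big|\le\delta,\qquad|\mathrm{Re}\langle z,\vartheta\rangle|\le\delta\sqrt\alpha,\qquad\text{where }\delta=1/(8J),\tag{12}$$

*then $\|\ell y-\vartheta\|^2\le(1+2/J)\,\alpha/(1+\alpha)$.*

*Proof.* The first bound follows from $\ell y-\vartheta=z-(1-\ell)y$ and $(1-\ell)^2Q\le2$.

For the second, put $\tau=1/J$ and $p=\mathrm{Re}\langle z,\vartheta\rangle$. Since $Q=\alpha+\|z\|^2+2p$, condition (12) gives

$$(1-\tau/4)(1+\alpha)\le Q\le(1+\tau/4)(1+\alpha).$$

If $Q\le1+\tau$, the loss is $\alpha$, and $1+\alpha\le(1+\tau)/(1-\tau/4)\le1+2\tau$.

If $Q>1+1/\tau$, then $\alpha\ge3/(5\tau)$. The loss is $\|z\|^2\le1+\tau/8$, and $(1+\tau/8)(1+1/\alpha)\le1+2\tau$.

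In the remaining case $\alpha\ge3\tau/5$, so that $\delta^2(1+\sqrt\alpha)^2\le\tau^2(1+\alpha)/32\le\tau\alpha/12$. Completing the square in $\ell=1-1/Q$ gives

$$\|\ell y-\vartheta\|^2=\frac{\alpha\|z\|^2-p^2+(\|z\|^2-1+p)^2}Q\le\frac{1+\tau/8+\tau/12}{1-\tau/4}\cdot\frac\alpha{1+\alpha}.$$

The first factor on the right is at most $1+\tau$. ∎

*Proof of Theorem 1.* Constants in this proof depend only on $\beta$.

*Step 1: reduction to segments.* Homogeneity means that $\int g\,d\mu=t^\beta\int g(ts)\,\mu(ds)$ for $g\ge0$. Thus, with $w(dt)=t^{\beta-1}dt/\log2$ on $[1,2)$,

$$\int g\,d\mu=\iint g(ts)\,w(dt)\,\mu(ds).\tag{13}$$

Apply Jensen's inequality to (6), and then replace $s$ by $ts$. This gives

$$R(\hat\lambda)\le\int E\,\Gamma(s)\,\mu(ds),\qquad\Gamma(s)=\int|\ell(s,t)\phi_N(ts)-\phi(ts)|^2\,w(dt).\tag{14}$$

Fix $s$ and write $\kappa=\kappa(s)$. On a block $I$, Lemma 2 applies with $z=z_I$ and $\vartheta(t)=\sqrt N\phi(ts)$. Summing its first bound over the blocks gives, whatever the value of $J(s)$,

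$$\Gamma(s)\le CN^{-1}\big(1+\|z_{[1,2]}\|^2\big).\tag{15}$$

*Step 2: the exceptional event.* Put $q=8m+2$ and $N_0=(96q)^3$. If $\kappa>1$, let $G$ be the empty event. Otherwise let $J^*=\min(N^{1/8},\kappa^{-1/4})\ge1$, and let $G$ be the event that

* $\|z_{[0,2]}\|^2\le2$, and
* for every integer $1\le J\le J^*$, condition (12) holds on each of the $J$ equal blocks of $[1,2)$.

For such a block, $v=J\kappa$ and $v/\delta^2=64J^3\kappa\le64\kappa^{1/4}$. The requirement $N\ge(96qJ)^2$ of Lemma 1 holds, because $J\le N^{1/8}$ and $N\ge N_0$. There are at most $(J^*)^2\le\kappa^{-1/2}$ blocks in all. Therefore

$$P(G^c)\le4(100q\kappa)^q+4\kappa^{-1/2}(12800q\kappa^{1/4})^q\le C\kappa^{2m}.$$

The final bound also holds when $\kappa>1$. By (15), Lemma 1 and the Cauchy–Schwarz inequality,

$$E[\Gamma(s)1_{G^c}]\le C\kappa^m/N.\tag{16}$$

*Step 3: the loss on $G$.* On $G$ we have $|\kappa_N-\kappa|\le2\|z_{[0,2]}\|N^{-1/2}\le3N^{-1/2}$, and hence

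$$\kappa+N^{-1/2}\le\kappa_N+4N^{-1/2}\le\kappa+7N^{-1/2}.\tag{17}$$

In particular $J(s)\le J^*$, so (12) holds on every block actually used. Let $a_I$ be the mean of $|\phi(ts)|^2$ over such a block $I$. Lemma 2 gives

$$\frac1{|I|}\int_I|\ell(s,t)\phi_N(ts)-\phi(ts)|^2dt\le\Big(1+\frac2{J(s)}\Big)\frac{a_I}{1+Na_I}.\tag{18}$$

Suppose first that $J(s)\ge1/\epsilon$. Let $l$ be the essential supremum of $\min\{1,|\lambda(ts)|\}$ over $t\in I$. For almost every $t\in I$, we have $0\le1-l\le|1-\lambda(ts)|$ and $l\le\lambda_\epsilon(ts)$. With $b=|1-\lambda|^2|\phi|^2+\lambda_\epsilon^2/N$, it follows that

$$\frac{a_I}{1+Na_I}=\min_u\Big\{(1-u)^2a_I+\frac{u^2}N\Big\}\le\frac1{|I|}\int_Ib(ts)\,dt.$$

The density of $w$ varies on $I$ by a factor of at most $(1+\epsilon)^{|\beta-1|}$. Hence

$$\Gamma(s)\le(1+C\epsilon)\int b(ts)\,w(dt).\tag{19}$$

Suppose next that $J(s)<1/\epsilon$. Then (4) and (17) give $\kappa+7N^{-1/2}>\epsilon^4/16$. Thus either $\kappa>\epsilon^4/32$ or $N<224^2\epsilon^{-8}$. The right side of (18) is at most $3\min(1/N,a_I)$. Using the bound $3/N$ in the first case and $3a_I$ in the second, we obtain

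$$\Gamma(s)\le\frac C{\epsilon^{4m}N}\Big\{\kappa^m+\int|\phi(ts)|^2\,w(dt)\Big\}.\tag{20}$$

*Step 4: integration.* Since $m>\beta$ and $m\ge2$, Minkowski's integral inequality gives the Hardy inequality

$$\int\kappa^m\,d\mu\le\Big(\int_0^2u^{-\beta/m}du\Big)^m\int|\phi|^m\,d\mu\le C\|\phi\|_\mu^2.$$

Add the bounds (16), (19) and (20), integrate with respect to $\mu$, and use (13) and (14). ∎

*Proof of Theorem 2.* We first show that

$$W_N\ge c\|\phi\|_\mu^2/N.\tag{21}$$

Since $|\phi(s)|^2=E\cos(s\cdot(X_1-X_2))$, we have $1-|\phi(2s)|^2\le4(1-|\phi(s)|^2)$. The set $F=\{|\phi|^2>7/8\}$ has finite measure, and $|\phi|^2>1/2$ on $2F$. Also $\mu(2F\setminus F)\ge(2^\beta-1)\mu(F)$. Therefore

$$\int_{F^c}|\phi|^2d\mu\ge\tfrac12(2^\beta-1)\int_F|\phi|^2d\mu.$$

By (3), $NW_N\ge\frac18\int_{F^c}|\phi|^2d\mu$. This proves (21), and hence $D_N\ge c$.

If $\lambda$ is ordered, then $\lambda_\epsilon(s)\le\lambda(s/(1+\epsilon))$, so $\|\lambda_\epsilon\|_\mu^2\le(1+\epsilon)^\beta\|\lambda\|_\mu^2$. By (2), the expression in braces in (7) is at most $(1+\epsilon)^\beta\{R(\lambda)+\|\phi\|_\mu^2/N\}$. Hence

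$$R(\hat\lambda)\le(1+C\epsilon)R_N^*+C\epsilon^{-4m}\|\phi\|_\mu^2/N.\tag{22}$$

Taking $\epsilon=\min\{1,D_N^{-1/(4m+1)}\}$ and using $D_N\ge c$ gives (8).

The indicator of $\mathcal S$ is ordered and has risk at most $\mu(\mathcal S)/N$. This settles the case $\mu(\mathcal S)<\infty$.

Finally, suppose that $D_N$ does not tend to infinity. Along a subsequence there are ordered tapers $\lambda_N$ with $NR(\lambda_N)$ bounded. By (2), $\|\lambda_N\|_\mu$ is bounded and $\|(1-\lambda_N)\phi\|_\mu\to0$. Along a further subsequence, $\lambda_N\to1$ on $\{\phi\ne0\}$ outside a $\mu$-null set $Z$.

By homogeneity and Tonelli's theorem, $\mu$-almost every $s$ satisfies $ts\notin Z$ for almost every $t>0$. If such an $s$ lies in $\mathcal S$, continuity of $\phi$ supplies $t\ge1$ with $\phi(ts)\ne0$ and $ts\notin Z$. Then $\lambda_N(s)\ge\lambda_N(ts)\to1$. Fatou's lemma now gives $\mu(\mathcal S)<\infty$. ∎

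*Proof of Theorem 3.* Put $\bar\omega=\min(1,|\omega|)$. By (2),

$$\frac{\|\bar\omega\|_\mu^2}{|\det H|}=\|\bar\omega(H\,\cdot)\|_\mu^2\le\int|\omega(Hs)|^2(1-|\phi(s)|^2)\,\mu(ds)+\|f\|_2^2.\tag{23}$$

Fix $0<\eta<1/2$, and choose $\rho$ so that $|\omega(s)|\le\eta$ for $\|s\|>\rho$. Let $\omega'=\omega1_{\{\|s\|\le\rho\}}$. Then $|1-\omega'|\le|1-\omega|/(1-\eta)$.

The envelopes $\omega'_\epsilon$ are at most one and vanish for $\|s\|>2\rho$. By continuity, $\limsup_{\epsilon\to0}\omega'_\epsilon\le\bar\omega$. Thus $\|\omega'_\epsilon\|_\mu^2\le(1+\eta)\|\bar\omega\|_\mu^2$ for some $\epsilon\le\eta$.

Taking the envelope commutes with the substitution $s\mapsto Hs$, so the same $\epsilon$ serves for every $H$. Theorem 1 with $\lambda=\omega'(H\,\cdot)$, together with (23), gives

$$MISE(\hat f)\le(1+C_d\eta)R_N^\omega+C_{\omega,\eta}\|f\|_2^2/N.$$

By (21), this proves the first assertion. It also proves the second, provided that $NR_N^\omega\to\infty$.

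Suppose instead that $NR(\omega(H_N\,\cdot))$ is bounded along a subsequence. By (23), $|\det H_N|$ is bounded away from zero. Along a further subsequence, $\omega(H_Ns)\to1$ for almost every $s$ in the open set $\{\phi\ne0\}$. For these $s$ we have $\limsup\|H_Ns\|\le\rho$. They include a basis of $R^d$, so $H_N$ is bounded and has an invertible limit point $H$. Then $\|Hs\|\le\rho$ on $\{\phi\ne0\}$, and $\phi$ has compact support. ∎

*Proof of Theorem 4.* Constants may now depend on $A$, $L$ and $d$.

*Step 1: the upper bound.* The function $\gamma\mapsto\int A(\gamma^{-1}-A)_+d\mu$ is continuous and decreases from infinity to zero, strictly where it is positive. Thus $\gamma_N$ is well defined and tends to zero, and $N\Pi_N\to\infty$.

The taper $\lambda=(1-\gamma A)_+$ is ordered, and

$$N\gamma^2L=\int\lambda(1-\lambda)\,d\mu.\tag{24}$$

For $f\in\mathcal F$, the inequality $1-\lambda\le\gamma A$ gives $R(\lambda)\le\gamma^2L+\|\lambda\|_\mu^2/N=\Pi_N$. Also $\|\phi\|_\mu^2\le L/A(0)^2$. By (22), $\sup_{\mathcal F}MISE(\hat f)\le(1+o(1))\Pi_N$.

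*Step 2: the least favorable spectrum.* Put $\sigma^2=N^{-1}\{(\gamma A)^{-1}-1\}_+$, so that

$$\int A^2\sigma^2d\mu=L,\qquad\int\frac{\sigma^2}{1+N\sigma^2}\,d\mu=\Pi_N.$$

For large $N$ there is a point where $\gamma A=1/2$. Since $\log A$ is Lipschitz, $1/4\le\gamma A\le3/4$ on a ball of fixed radius about it. Thus (24) gives $N\gamma^2\ge c$. Consequently

$$A^2\sigma^2\le C,\qquad\sigma^2\le CN^{-1/2},\qquad\sigma(s)=0\ \text{ for }\|s\|>CN^{1/(2a)}.\tag{25}$$

Splitting the integral at radius $r$ gives $\int\sigma^2d\mu\le Cr^dN^{-1/2}+Cr^{-2a}$. Hence $\int\sigma^2d\mu\le CN^{-c}$ for some $c>0$.

*Step 3: a periodic submodel.* Fix $0<\eta<1/10$. We shall choose $\delta$ small, then $T$ large, and then let $N\to\infty$.

Let $g$ be a product of Fejér densities whose characteristic function vanishes for $\|s\|>\delta$. Let $f_0$ be the convolution of $g$ with the uniform density on $[0,T]^d$. Then $0<f_0\le T^{-d}$. Moreover $T^d\|f_0\|_2^2\to1$ as $T\to\infty$, because $g$ becomes an approximate identity after rescaling by $T$.

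The characteristic function $\phi_0$ of $f_0$ vanishes for $\|s\|>\delta$, and at all nonzero points of the lattice $\mathcal L=(2\pi/T)Z^d$. Thus the functions $e^{-ik\cdot x}$, $k\in\mathcal L$, are orthonormal in $L^2(f_0\,dx)$. For a finite sum $p=\sum c_ke^{-ik\cdot x}$, the Fourier transform of $f_0p$ is $\Psi=\sum c_k\phi_0(\cdot-k)$, and

$$\|\Psi\|_\mu^2=\int f_0^2|p|^2dx\le T^{-d}\sum|c_k|^2.$$

Put $\rho=\sqrt\delta$, and let $K$ be the Lipschitz constant of $\log A$. On the ball of radius $\rho$ about a point $y$, only terms with $\|k-y\|\le\rho+\delta$ contribute to $\Psi$. Applying the last inequality to those terms gives

$$\int_{\|s-y\|\le\rho}A^2|\Psi|^2d\mu\le e^{2K(2\rho+\delta)}\,T^{-d}\sum_{\|k-y\|\le\rho+\delta}A(k)^2|c_k|^2.$$

Integrate over $y$, and choose $\delta$ so that $e^{2K(2\rho+\delta)}(1+\sqrt\delta)^d\le1+\eta$. We obtain

$$\int A^2|\Psi|^2d\mu\le(1+\eta)\,T^{-d}\sum_kA(k)^2|c_k|^2.\tag{26}$$

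*Step 4: the prior.* Let $\Delta_k$ be the lattice cell centered at $k$, so that $\mu(\Delta_k)=T^{-d}$. For $k\ne0$ put

$$v_k=(1-5\eta)\,T^d\int_{\Delta_k}\sigma^2d\mu.$$

Then $v_k=v_{-k}$. Retain only the finitely many $k$ with $v_k>0$. For one member $k$ of each pair $\pm k$, set $\psi_k=\sqrt2\cos(k\cdot x)$ and $\psi_{-k}=\sqrt2\sin(k\cdot x)$. For a real vector $\xi=(\xi_k)$ define

$$Z_\xi=\sum\sqrt{v_k}\,\xi_k\psi_k,\qquad f_\xi=f_0(1+Z_\xi),\qquad V(\xi)=\Big(T^{-d}\sum A(k)^2v_k\xi_k^2\Big)^{1/2}.$$

Take $T$ so large that $T^d\|f_0\|_2^2\ge1-\eta$, that $T^{-d}A(0)^2\le\eta L$, and that $A(k)^2\le(1+\eta)A^2$ on every $\Delta_k$. By (26), $f_\xi$ is a density in $\mathcal F$ whenever

$$V(\xi)^2\le(1-2\eta)L,\qquad\|Z_\xi\|_\infty\le\eta.\tag{27}$$

Suppose for the moment that $\xi$ is standard normal, with density $\varphi$. Then $EV^2\le(1-4\eta)L$. By (25), the coefficients of the form $V^2$ are at most $CT^{-d}$. Hence $\mathrm{Var}(V^2)\le CT^{-d}$, and $V$ has Lipschitz constant at most $CT^{-d/2}$, with $C$ independent of $T$ and $N$.

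Next, $Z_\xi(x)$ is normal with variance $\bar v=\sum v_k\le CT^dN^{-c}$, and $\|Z_\xi\|_\infty$ is $\sqrt{\bar v}$-Lipschitz in $\xi$. For a positive integer $q$, the trigonometric polynomial $Z_\xi^q$ has at most $C_{q,T}N^{d/(2a)}$ frequencies, by (25). Its squared supremum is at most this number times its mean square over a period. Therefore

$$E\|Z_\xi\|_\infty^{2q}\le C_{q,T}N^{d/(2a)}\bar v^{\,q},$$

which tends to zero for a sufficiently large fixed $q$.

Consider the compact set

$$\Xi=\{\xi:\ V(\xi)^2\le(1-3\eta)L,\ \|Z_\xi\|_\infty\le\eta/2\}.$$

By the preceding estimates, we can fix $T$ so that two things hold for all large $N$. The set $\Xi$ has normal probability at least $1-\eta$, and every point within distance $1/\eta$ of $\Xi$ satisfies (27).

Let $\chi(\xi)=(1-\eta\,\mathrm{dist}(\xi,\Xi))_+$, and give $\xi$ the prior density $\varpi$ proportional to $\chi^2\varphi$. This density is Lipschitz and compactly supported, and $f_\xi\in\mathcal F$ on its support. For any vector $u$,

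$$\int_{\varpi>0}\frac{(\partial_u\varpi)^2}\varpi\le\frac{\int\{2\partial_u\chi-(u\cdot\xi)\chi\}^2\varphi}{\int\chi^2\varphi}\le\frac{(1+2\eta)^2}{1-\eta}\sum u_k^2.\tag{28}$$

On the support of the prior, orthonormality of the $\psi_k$ gives

$$\int\frac{(\partial_uf_\xi)^2}{f_\xi}\,dx\le\frac1{1-\eta}\sum v_ku_k^2.\tag{29}$$

*Step 5: the Bayes risk.* We use the van Trees argument (Gill and Levit (1995)). Fix $x$ and write $Z_\xi(x)=b\cdot\xi$, where $b_k=\sqrt{v_k}\psi_k(x)$. For any statistic $\tilde Z$ with finite Bayes risk, integration by parts gives

$$E\Big[(\tilde Z-b\cdot\xi)\ \partial_u\log\Big\{\varpi(\xi)\prod_jf_\xi(X_j)\Big\}\Big]=b\cdot u.$$

The scores of the observations are independent and centered given $\xi$. By (28) and (29), the logarithmic derivative therefore has second moment at most $(1+2\eta)^2(1-\eta)^{-1}\sum(1+Nv_k)u_k^2$. Apply the Cauchy–Schwarz inequality with $u_k=b_k/(1+Nv_k)$. Since $\psi_k^2+\psi_{-k}^2=2$,

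$$E(\tilde Z-Z_\xi(x))^2\ge\frac{1-\eta}{(1+2\eta)^2}\sum\frac{v_k}{1+Nv_k}.$$

Take $\tilde Z=\tilde f(x)/f_0(x)-1$, multiply by $f_0(x)^2$, and integrate over $x$. By concavity of $v\mapsto v/(1+Nv)$,

$$T^{-d}\sum\frac{v_k}{1+Nv_k}\ge(1-5\eta)\Big(\Pi_N-\frac1{NT^d}\Big),$$

where the subtracted term accounts for the cell $\Delta_0$. Thus, for large $N$, every estimator satisfies

$$\sup_{\mathcal F}MISE(\tilde f)\ge\frac{(1-\eta)^2(1-5\eta)}{(1+2\eta)^2}\Big(\Pi_N-\frac1{NT^d}\Big).$$

Since $N\Pi_N\to\infty$ and $\eta$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 5.* Suppose that $f\in L^2$ and $|\phi|\le\Phi$, where $\Phi$ is nonincreasing along rays. The indicator of $\{\Phi>N^{-1/2}\}$ is ordered, so Theorem 2 gives

$$MISE(\hat f)\le C_d\int\min(\Phi^2,1/N)\,d\mu.\tag{30}$$

(a) Let $\Phi(s)=\int_1^\infty|s\cdot\nabla\phi(ts)|\,dt$. This function is nonincreasing along rays. It dominates $|\phi|$ for $s\ne0$, because $\phi$ vanishes at infinity. Moreover $\int\Phi\,d\mu=B\int_1^\infty t^{-d-1}dt=B/d$. Now use (30) and $\min(\Phi^2,1/N)\le N^{-1/2}\Phi$.

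If $f$ has compact support, then $f=f\chi$ for a smooth compactly supported $\chi$. Hence $\phi=\phi*h$ for a Schwartz function $h$, and

$$\|s\|\,\|\nabla\phi(s)\|\le\int(\|u\|+\|s-u\|)\,|\phi(u)|\,\|\nabla h(s-u)\|\,du.$$

The right side is integrable in $s$ under the stated condition.

(b) By equivariance we may assume that the coordinates themselves are independent. Take $\Phi(s)=C\prod_j(1+|s_j|)^{-r}$. Then $\mu\{\Phi>y\}=O(y^{-1/r}\log^{d-1}(1/y))$ as $y\to0$. The integral in (30) equals $\int_0^{N^{-1/2}}2y\,\mu\{\Phi>y\}\,dy$, which gives the upper bound.

For the lower bound, choose $\rho$ with $|\omega(s)|\le1/2$ for $\|s\|>\rho$. Let $V$ be the volume of the ellipsoid $\mathcal E=\{\|Hs\|\le\rho\}$. By (23), the variance term in (2) is at least $(cV-\|f\|_2^2)/N$.

Let $b_j>0$ be the intercept of $\mathcal E$ on the $j$th axis. The ellipsoid contains the convex hull of its intercepts, which has volume $2^d\prod_jb_j/d!$. Hence $b_j\le CV^{1/d}$ for some $j$.

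Write $s=(s_j,s')$ for this $j$. If $s_j>b_j$, convexity shows that at least one of $(s_j,s')$ and $(s_j,-s')$ lies outside $\mathcal E$. The bias term in (2) is therefore at least

$$\tfrac18\int_{s_j>b_j}|\phi|^2d\mu\ge c(1+V)^{-(2r-1)/d}.$$

Minimizing the sum of the two bounds over $V>0$ completes the proof. ∎

*Proof of Theorem 6.* Let $f_0$ have characteristic function $\prod_j(1-|s_j|)_+$, so that $\|f_0\|_2^2=(2\pi)^{-d}(2/3)^d$. For $1\le k\le2^{N+6}$, put $g_k(x)=f_0(x)\cos(3kx_1)$ and $f_k=f_0+g_k$.

The functions $f_0,g_1,g_2,\dots$ have disjoint spectra and hence are orthogonal, with $\|g_k\|_2^2=\|f_0\|_2^2/2$. Each $f_k$ is a density bounded by $2f_0$, whose spectrum lies in three cubes of side two. For each of them, therefore, $W_N\le3\cdot2^d(2\pi)^{-d}/N$.

Projecting $\tilde f$ onto the $L^2$ ball of radius $2\|f_0\|_2$ does not increase its loss at any $f_k$. We may thus assume that it lies in this ball. Put $c_k=\langle\tilde f,g_k\rangle/\|g_k\|_2^2$. Bessel's inequality gives $\sum|c_k|^2\le8$, so at most 32 of the $|c_k|$ exceed $1/2$.

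Let $P_k$ be the law of the sample under $f_k$. Since $P_k\le2^NP_0$, we have $\sum_kP_k(|c_k|>1/2)\le2^{N+5}$. Hence $P_k(|c_k|\le1/2)\ge1/2$ for some $k$. At this $f_k$ the loss is at least $|1-c_k|^2\|g_k\|_2^2$, and so $MISE(\tilde f)\ge\|f_0\|_2^2/16$. Comparison with the bound on $W_N$ proves the theorem. ∎
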